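# Pruning Classification Trees to Every Size: Nearly Sharp Bounds on the Gain over CART

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification tree can be pruned to the subtree of least training error for every size, or only along CART's nested sequence, which skips some sizes. Scott and Nowak asked whether the skipped trees are worth examining. We determine, up to logarithmic factors, how much smaller their probability of error can be. Suppose there are two classes, and the initial tree is independent of the $n$ observations used for pruning. Let it have depth at most $D$ and at most $M$ terminal nodes, where $M$ exceeds an absolute constant and $M\le\min\{2^D,n/\log^4n\}$. Then the worst-case expected gain is

$$\frac{\min\{D,\sqrt M\}}{\sqrt n}+\frac Mn,$$

up to a factor $O(\log^6n)$. The example giving the first term works however ties are broken. With depth $\sqrt n$ and $n$ terminal nodes, it gives a constant gain. The example giving the second term is a complete dyadic tree, and it needs ties to be broken favorably.

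## 1 Introduction

Consider a random pair $(X,Y)$, with input $X\in[0,1]^d$ and class label $Y\in\{0,1\}$. For a classifier $\phi$, write $L(\phi)=\mathbf P\{\phi(X)\ne Y\}$, and let $L^*$ be the Bayes error. A tree classifier is usually obtained by pruning a large initial tree with the help of $n$ independent copies of $(X,Y)$.

Pruning produces a list of candidates, from which one is then selected. Two lists are standard. The longer one contains, for each size, a subtree of that size with the fewest training errors [3]. The shorter one, used by CART [2], contains only subtrees that minimize the training error plus a multiple of the size. In their study of dyadic classification trees (DCTs), Scott and Nowak [1, Section 11] ask whether anything is gained by selecting from the longer list.

In this paper, we answer the question in the worst case, for initial trees that do not depend on the pruning data. This covers DCTs and trees grown on a separate sample. If the initial tree has $M$ terminal nodes, a standard argument bounds the expected gain by $\sqrt{M/n}$. We show that the true order depends on the depth $D$ as well. Ignoring logarithms, for $M\le\min\{2^D,n\}$ there are three regimes:

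| Size of initial tree | Worst-case gain |
|---|---|
| $M\le D^2$ | $\sqrt{M/n}$ |
| $D^2\le M\le D\sqrt n$ | $D/\sqrt n$ |
| $M\ge D\sqrt n$ | $M/n$, with favorable tie-breaking |

For a complete DCT, the gain is therefore at most the *square* of the standard bound plus a term $n^{-1/2}$, up to logarithms and for every distribution.

Section 2 describes the two lists. Section 3 gives the upper and lower bounds. Sections 4 to 6 discuss earlier work, open questions and conclusions. The two longer proofs are in the appendices.

## 2 Two Families of Pruned Trees

An *initial tree* is a fixed, finite binary tree of cells. The root is the input space, and the two children of a node partition it. For a cell $A$, let $N_y(A)$ be the number of observations of class $y$ in $A$, and let $\mu_y(A)=n\mathbf P\{X\in A,Y=y\}$. Every node is labelled by majority vote, with tied votes settled arbitrarily.

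A *branch* at a node $u$ is a possibly empty set of splits that forms a tree rooted at $u$. A *subtree* is a branch at the root, and its size $|T|$ is its number of terminal nodes. For a branch $R$, let $s(R)$ be its number of splits and $g(R)$ the number of training errors that they remove. Both are sums over splits of nonnegative terms. The *value* of $R$ at penalty $\lambda\ge0$ is

$$v_\lambda(R)=g(R)-\lambda s(R).$$

A branch of maximal value at $u$ is called *$\lambda$-optimal*.

We use the following facts from [2, Ch. 10]. There is a smallest $\lambda$-optimal branch, contained in all the others, and it grows as $\lambda$ decreases. The part of a $\lambda$-optimal branch below any of its nodes is again $\lambda$-optimal. Write $T(\lambda)$ for the smallest $\lambda$-optimal subtree. Then *CART's sequence* is $\mathcal C=\{T(\lambda):\lambda\ge0\}$. Two consecutive members $T_a\subset T_b$ are both optimal at the penalty

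$$\lambda=\frac{g(T_b)-g(T_a)}{|T_b|-|T_a|}.\tag{1}$$

**Definition 1.** *A subtree is* size-optimal *if no subtree of the same size has fewer training errors. Let $\mathcal A\supseteq\mathcal C$ be the set of size-optimal subtrees. The* gain *of $\mathcal A$ over $\mathcal C$ is*

$$G_n=\min_{T\in\mathcal C}L(T)-\min_{S\in\mathcal A}L(S)\ \ge 0.$$

*The* slope *of $S\in\mathcal A$ is $0$ if $|S|\ge|T(0)|$. Otherwise it is the number (1) for the consecutive pair with $|T_a|\le|S|<|T_b|$.*

**Lemma 1.** *If the initial tree has depth at most $D$ and $S\in\mathcal A$ has slope $\lambda$, then $v_\lambda(S)\ge v_\lambda(T(\lambda))-\lambda D$.*

*Proof:* If $|S|\ge|T(0)|$, then $S$ is $0$-optimal. Otherwise, add the splits of $T_b\setminus T_a$ to $T_a$ in depth-first order until the size is $|S|$. At most $D$ of the added splits lie on the path to the last one, and each has value at least $-\lambda$. The others make up entire branches of $T_b$, which have nonnegative value because $T_b$ is $\lambda$-optimal. Finally, $S$ has at least the value of the tree just constructed. $\square$

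Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We sometimes replace the sample size by a Poisson variable of mean $n$, so that the observations in disjoint sets are independent. The probability of an event for exactly $n$ observations is at most $e\sqrt n$ times its probability in this *Poisson model*.

## 3 The Gain over CART's Sequence

### 3.1 Upper Bound

The following result is proved in Appendix A.

**Theorem 1.** *Fix any distribution, and any initial tree with depth at most $D$ and $2\le M\le n$ terminal nodes. With probability at least $1-1/n$, for every $S\in\mathcal A$ there is a $T\in\mathcal C$ such that*

$$L(T)\le L(S)+C\log^6n\left(\frac D{\sqrt n}+\min\left\{\frac Mn,\frac1{\lambda^2}\right\}\right),$$

*where $\lambda$ is the slope of $S$.*

For the complete DCT with $M=m^d\le n$ cells, $D=\log_2M$. Thus $\mathbf EG_n\le C\log^7n\,(n^{-1/2}+m^d/n)$.

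Lemma 1 alone does not give the theorem, because trees with nearly equal penalized training errors may have very different probabilities of error. The proof bounds the total sampling noise that such near ties can conceal.

### 3.2 Lower Bounds

The first example shows that the term $D/\sqrt n$ is necessary. Every binary tree shape can be produced by sequential dyadic splits, so its initial tree may be taken to be a DCT, although not a complete one.

**Theorem 2.** *Suppose $\min\{D^2,M\}\ge C$ and $M\le n$. There are an initial tree with depth at most $D$ and at most $M$ terminal nodes, a distribution, and a number $\rho\ge c\min\{D,\sqrt M\}/\sqrt n$, such that with probability at least $0.9$:*

1. *Every $T\in\mathcal C$ has $L(T)-L^*\ge\rho$.*
2. *For some $k$, every size-optimal subtree $S$ of size $k$ has $L(S)-L^*\le\rho/10$.*

The proof is in Appendix B. The idea is that a sum of $N$ noisy gains fluctuates on the scale $\sqrt N$. Paths of length $\sqrt N$ are therefore enough to bind $N$ misleading cells into one branch, which CART must accept before it reaches a smaller, useful branch.

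The second example shows that the term $M/n$ is necessary.

**Theorem 3.** *Let the initial tree be complete, with $8\le M\le n/\log^4n$ terminal nodes. For $n$ sufficiently large, there is a distribution giving them equal probability such that, with probability at least $1-1/n$,*

$$G_n\ge c\,\frac Mn-C\sqrt{\frac{\log n}n}.$$

*The bound still holds if $\mathcal A$ is reduced to one tree per size by breaking ties in favor of a larger left half.*

*Proof:* Put $\sigma=\sqrt{n/M}\ge\log^2n$ and $\tau=\sigma\log n/10$. Group the terminal cells in fours according to their grandparent. In each group, the first pair of siblings consists of a pure class 0 cell and a pure class 1 cell. The second pair consists of a pure class 1 cell and a *weak* cell. In a weak cell, $\mu_0-\mu_1$ equals $\sigma$ in the left half of the tree and $-\sigma$ in the right half. Write $Z=N_0-N_1$ for a weak cell.

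Work in the Poisson model. Except with probability $O(n^{-5})$, every cell has at least $\sigma^2/2$ observations and every $|Z|\le\tau$. Splitting a first pair then removes more than $\tau\log_2M$ errors. Hence, for $\lambda\le\tau$, every $\lambda$-optimal tree splits all first pairs and has all second pairs as nodes.

A second pair has label 1, and splitting it removes $\max\{Z,0\}$ errors. So $T(\lambda)$ splits exactly those second pairs with $Z>\lambda$. Penalties above $\tau$ cannot improve on $T(\tau)$, since each terminal node of $T(\tau)$ has the label that minimizes its true error. Define

$$\Phi(t)=\#\{\text{left weak cells with }Z>t\}-\#\{\text{right weak cells with }Z>t\}.$$

Then $\min_{T\in\mathcal C}nL(T)=nL(T(\tau))-\sigma\max_{0\le t\le\tau}\Phi(t)$.

Let $S$ be $T(1)$ together with the splits of the left second pairs having $Z=1$. This tree is $1$-optimal, hence size-optimal, and it is the one preferred by the stated tie-breaking rule. If $U$ is the number of right weak cells with $Z=1$, then

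$$nL(S)=nL(T(\tau))-\sigma(\Phi(0)+U).$$

For $j\ge1$, the probability that $Z=j$ is larger on the left than on the right, by the factor $((\sigma+1)/(\sigma-1))^j$. Thus $\mathbf E\Phi(t)\le\mathbf E\Phi(0)$. The local limit theorem gives $\mathbf EU\ge cM/\sigma$. By Hoeffding's inequality, $U$ and all the $\Phi(t)$ are within $C\sqrt{M\log n}$ of their means, except with probability $O(n^{-5})$. Therefore $nG_n\ge cM-C\sqrt{n\log n}$. $\square$

### 3.3 The Worst-Case Rate

Let $G(n,D,M)$ be the supremum of $\mathbf EG_n$ over all distributions, and all initial trees with depth at most $D$ and at most $M$ terminal nodes.

**Corollary 1.** *If $C\le M\le\min\{2^D,n/\log^4n\}$, then*

$$c\left(\frac{\min\{D,\sqrt M\}}{\sqrt n}+\frac Mn\right)\le G(n,D,M)\le C\log^6n\left(\frac{\min\{D,\sqrt M\}}{\sqrt n}+\frac Mn\right).$$

*Proof:* Since $T(0)$ minimizes the training error, $nG_n$ is at most the sum of $|(N_0-N_1)-(\mu_0-\mu_1)|$ over the terminal cells. This gives $\mathbf EG_n\le\sqrt{M/n}$, and the upper bound follows on combining it with Theorem 1.

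If $M\le D\sqrt n$, then $M/n\le\min\{D,\sqrt M\}/\sqrt n$, and Theorem 2 gives the lower bound. Otherwise $M>D\sqrt n\ge\frac12\sqrt n\log_2n$, and we use Theorem 3 with $M$ rounded down to a power of two. $\square$

These results compare the best members of the two lists. Selection from at most $M$ trees with an independent holdout sample of size $n$ comes within $C\sqrt{\log M/n}$ of the best, in expectation. Up to that additive term, the bounds therefore apply to holdout selection too, with ties broken as in Theorem 3.

## 4 Relations to Previous Work

Bohanec and Bratko [3] computed the best subtree of every size by dynamic programming. Chou, Lookabaugh and Gray [4] described CART's sequence through the lower convex hull of the size–error pairs. Scott [5] showed that subadditive penalties, including the square-root penalty of [1], select trees from CART's sequence. The first conclusion of Theorem 2 therefore applies to those rules as well. Esposito, Malerba and Semeraro [6] pointed out that the sequence can miss the best pruned tree, and compared pruning methods empirically.

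The closest statistical results are oracle inequalities for pruning [1, 7, 8]. Xu, Ghosh and Tan [9] recently gave such inequalities for both size-constrained and penalized optimal trees. Without a margin assumption, these results have a remainder of order $\sqrt{k/n}$ or more for a competitor of size $k$, and $k$ may be as large as $M$. They give essentially the same guarantee for both lists, and do not determine the difference between them. We know of no earlier lower bound on the rate of $G_n$, or of an upper bound that exploits the depth.

Several of our tools are borrowed. A traversal argument similar to Lemma 1 is used in tree-sparse approximation [10]. Lemma 2 uses the sprinkling method of percolation theory. The stability of near-minimizers of empirical risk was studied for fixed Donsker classes in [11]. The recursion in Appendix B is a variant of the Derrida–Retaux recursion [12], with a subtracted constant that varies by level.

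## 5 Future Work

We have not optimized the logarithmic factor in Theorem 1. It would be useful to know whether $M/n$ can be replaced there by $|S|/n$, and how much of that term survives random tie-breaking. Our examples depend on $n$, and our upper bound does not cover trees grown on the pruning data. Selection by $V$-fold cross-validation also remains to be analyzed.

## 6 Conclusions

For an initial tree independent of the pruning data, two things limit what the skipped trees can offer. Depth accounts for a gain of order $\min\{D,\sqrt M\}/\sqrt n$, and ties account for a gain of order $M/n$. Both occur, and up to logarithms nothing larger does.

## A Proof of Theorem 1

Write $\ell=\log n$. We may assume that $n$ is large and $D\le M$. Every slope is a fraction $a/b$ with integers $0\le a\le n$ and $1\le b\le M$. Fix one such $\lambda$.

Below, "with high probability" means with probability $1-O(n^{-5})$ in the Poisson model. We show that on a few such events, every sample of size $n$ satisfies the conclusion for all $S$ of slope $\lambda$. A union bound over $\lambda$ and the factor $e\sqrt n$ then prove the theorem.

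### A.1 Comparison with a CART Tree

With high probability, $|N_y(A)-\mu_y(A)|\le C(\sqrt{\mu_y(A)\ell}+\ell)$ for all nodes and both classes. A node with label 0 has $N_1\le N_0$, and hence $\mu_1\le C(\mu_0+\ell)$. So every node with label 0 satisfies

$$|(N_0-N_1)(A)-(\mu_0-\mu_1)(A)|\le\Lambda\max\{1,\sqrt{\mu_0(A)}\},\qquad\Lambda=C\ell.\tag{2}$$

The same holds with the classes exchanged.

Let $S\in\mathcal A$ have slope $\lambda$, let $0\le\lambda'\le\lambda$, and put $T=T(\lambda')$. Let $\mathcal U^+$ be the set of terminal nodes of $T$ that are split in $S$, and $\mathcal U^-$ the set of terminal nodes of $S$ that are split in $T$. All these nodes are disjoint. For each such $u$, let $R_u$ be the nonempty branch of $S$ or $T$ at $u$, and set

$$s_u=s(R_u),\qquad g_u=g(R_u),\qquad\delta_u=|g_u-\lambda's_u|,\qquad s^\pm=\sum_{u\in\mathcal U^\pm}s_u.$$

Let $\bar g_u$ be $n$ times the reduction in probability of error due to $R_u$. Only the terminal nodes of $R_u$ whose label differs from that of $u$ contribute to $g_u-\bar g_u$. There are at most $2s_u$ of them, and (2) bounds each contribution.

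Optimality of $T$ gives $g_u\le\lambda's_u$ on $\mathcal U^+$ and $g_u\ge\lambda's_u$ on $\mathcal U^-$. Hence

$$n(L(T)-L(S))\le\lambda'(s^+-s^-)+\sum_u|g_u-\bar g_u|.\tag{3}$$

By Lemma 1, deleting the branches at $\mathcal U^+$ from $S$ raises $v_\lambda$ by at most $\lambda D$. So does adding the branches at $\mathcal U^-$. Therefore

$$(\lambda-\lambda')s^+\le\lambda D,\qquad\sum_u\delta_u\le2\lambda D+(\lambda-\lambda')s^-.\tag{4}$$

If $\lambda\ge4\Lambda\sqrt n$, take $\lambda'=2\Lambda\sqrt n$. Then $s^+\le2D$ and $|g_u-\bar g_u|\le\lambda's_u$, so (3) is at most $8\Lambda D\sqrt n$, as required.

From now on assume $\lambda<4\Lambda\sqrt n$, and set

$$\sigma=\max\Big\{1,\frac\lambda{16\Lambda}\Big\},\qquad\epsilon=\frac{c_1\sigma}{\ell^2\sqrt n}\le1,\qquad\lambda'=\Big(1-\frac\epsilon{4\Lambda}\Big)\lambda,$$

where $c_1$ is a small constant chosen below. We treat the nodes $u$ with label 1, and write $\mu=\mu_0$. The other nodes are treated by exchanging the classes.

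### A.2 Markings and Blocks

A *marking* $F$ is a set of disjoint nodes, representing the classifier that is 0 on them and 1 elsewhere. Let $a(F)$ be the number of nodes that are proper ancestors of a member of $F$, and put

$$W(F)=\sum_{A\in F}(N_0-N_1)(A)-\lambda'a(F),\qquad V=\max_FW(F).$$

Up to a term that does not depend on $F$, $-W(F)$ is the penalized training error of the smallest tree having the members of $F$ as its terminal nodes labelled 0. Consequently, if a subtree has value at least $v_{\lambda'}(T)-x$, its terminal nodes labelled 0 form a marking with $W\ge V-x$.

Call a node $A$ *heavy* if $\mu(A)\ge\sigma^2$. At each point let $h=\mu(A)^{-1/2}$, where $A$ is the smallest heavy node containing that point, and let $h=0$ if there is none. Put $H(B)=\int_Bh^2\,d\mu$. Each heavy node accounts for at most 1 of this integral, and $h\le1/\sigma$. The total mass of $H$ is therefore at most

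$$\bar H=\min\{2M,n/\sigma^2\}.$$

Attach an independent uniform variable to each observation. Use it to cut each terminal cell $A$ into equally likely *atoms*, at least $\max\{1,\,M\mathbf P\{X\in A\}+MH(A)/\bar H\}$ in number. We can arrange for the total to be $2^J$, with $3M\le2^J<6M$. Order the atoms from left to right, so that every node is an interval of atoms.

For $0\le j\le J$, divide the atoms into $2^j$ equal intervals, called *blocks of level $j$*. Such a block satisfies

$$\mu(B)\le6n2^{-j},\qquad H(B)\le6\bar H2^{-j}.\tag{5}$$

Every node is a disjoint union of at most $2J\le C\ell$ blocks.

With sums over the heavy members of $F$, define

$$\xi(F)=\sum_A\sqrt{\mu(A)},\qquad\xi(F,B)=\sum_A\frac{\mu(A\cap B)}{\sqrt{\mu(A)}}.$$

For an interval $B$, let $F|_B$ consist of the members of $F$ contained in $B$. We have $h\ge\mu(A)^{-1/2}$ on a heavy node $A$, and at most two members of $F$ meet $B$ without being contained in it. It follows that

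$$\xi(F,B)\le\int_{B\cap\bigcup F}h\,d\mu,\qquad\xi(F,B)\le H(B)\xi(F),\qquad\xi(F,B)\le\xi(F|_B)+2\sqrt{\mu(B)}.\tag{6}$$

### A.3 Three Lemmas on Near Ties

**Lemma 2.** *Fix a block $B$, a family $\mathcal F$ of markings, $x\ge0$ and $z>0$. Condition on the observations outside $B$, and let $V_0$ be a function of them. Consider the event that $\max_{\mathcal F}W\le V_0+x$, while some $F\in\mathcal F$ has $W(F)\ge V_0-x$ and $\xi(F,B)\ge z$. Its conditional probability is at most $2(x+1)\sqrt{H(B)}/z$.*

*Proof:* Let $p$ be this probability and put $t=2(x+1)/z$. Add to $B$ an independent Poisson sample of class 0 points with intensity $th\,d\mu$. No $W(F)$ decreases.

On the event in question, (6) shows that the number of new points in the witnessing marking has mean at least $2x+2$. The median of a Poisson variable is at least its mean minus $\log2$, so this number exceeds $2x$ with probability at least $1/2$. Thus the new points lower the probability of $\{\max_{\mathcal F}W\le V_0+x\}$ by at least $p/2$.

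The Kullback–Leibler divergence of the enlarged sample from the original one is

$$\int_B\big[(1+th)\log(1+th)-th\big]\,d\mu\le t^2H(B)/2.$$

Pinsker's inequality now gives $p/2\le t\sqrt{H(B)}/2$. $\square$

Call a marking $F$ *$x$-flat* if $W(F|_{B'})\ge-x$ for every interval $B'$. Restrictions of an $x$-flat marking to intervals are $x$-flat. The next lemma limits the size of a single near tie.

**Lemma 3.** *With high probability, the following holds for every level $j$, every block $B$ of that level, and every integer $0\le x\le6n^2$. If all markings inside $B$ have $W\le x$, then every $x$-flat marking $F$ inside $B$ satisfies*

$$\xi(F)\le C\ell\,2^{-j/2}\big((x+1)\sqrt{\bar H}+\sqrt n\big).$$

*Proof:* Fix $x$. Let $Z_B=0$ if some marking inside $B$ has $W>x$. Otherwise, let $Z_B$ be the largest $\xi(F)$ over $x$-flat markings inside $B$. Put

$$U_B=\frac{Z_B}{\sqrt6\,2^{-j/2}\big(2(x+1)\sqrt{\bar H}+\sqrt n\big)}.$$

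This variable depends only on the observations in $B$. Lemma 2 with $V_0=0$, together with (5), gives $\mathbf P\{U_B\ge t\}\le1/t$.

Let $B_1,B_2$ be the halves of $B$. At most one member of a marking inside $B$ lies in neither half. Hence $Z_B\le Z_{B_1}+Z_{B_2}+\sqrt{\mu(B)}$, and so

$$\sqrt2\,U_B\le U_{B_1}+U_{B_2}+\sqrt2,$$

with $U_{B_1}$ and $U_{B_2}$ independent.

Choose $t$ so that $5t^{-(1-1/\sqrt2)}\le1/2$. Then choose $\theta>0$ so that $e^{\theta t}\le3/2$ and $e^{\sqrt2\theta}\le5/4$. We claim that $\mathbf Ee^{\theta U_B}\le2$ for all blocks. This holds for atoms, where $U_B\le1$. If it holds for $B_1$ and $B_2$, then $\mathbf Ee^{\sqrt2\theta U_B}\le5$, and Hölder's inequality gives

$$\mathbf Ee^{\theta U_B}\le e^{\theta t}+5^{1/\sqrt2}\,\mathbf P\{U_B>t\}^{1-1/\sqrt2}\le2.$$

Markov's inequality and a union bound over $B$ and $x$ finish the proof. $\square$

The last lemma limits the number of simultaneous near ties. Put $r=\lceil10\ell\rceil$. Call distinct blocks $B_1,\dots,B_r$ of the same level *$(x,z)$-tied* if there are markings $F_0,\dots,F_r$, all with $W\ge V-x$, such that:

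- $F_0$ is disjoint from all these blocks;
- for $i\ge1$, $F_i$ is disjoint from all of them except $B_i$, and $\xi(F_i,B_i)\ge z$.

**Lemma 4.** *Fix $j$, $x$ and $z$. With probability at least $1-e^{-r}$, any $q$ blocks of level $j$ whose $r$-element subsets are all $(x,z)$-tied satisfy*

$$qz\le rz+C(x+1)\sqrt{\bar H2^j}.$$

*Proof:* Fix $B_1,\dots,B_r$ and condition on the observations outside their union. These determine $V_0$, the maximum of $W$ over markings disjoint from all $r$ blocks. Let $\mathcal F_i$ be the family of markings disjoint from all of them except possibly $B_i$.

If the blocks are tied, then $V-x\le V_0\le V$, so the event of Lemma 2 occurs for every pair $(B_i,\mathcal F_i)$. Under our conditioning, the $i$th event depends only on the observations in $B_i$. The blocks are therefore tied with probability at most $p^r$, where $p=2(x+1)\sqrt{6\bar H2^{-j}}/z$.

By Markov's inequality, with probability at least $1-e^{-r}$ there are at most $(e2^jp)^r/r!$ tied sets. If $q>r$, there are at least $\binom qr\ge(q-r)^r/r!$ of them. Hence $q\le r+e2^jp$. $\square$

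### A.4 Completion of the Proof

Assume the conclusion of Lemma 3. Assume also that of Lemma 4 for all levels $j$ and all powers of two $z\in[1/(4J),n^2]$, with $x=4rJ\epsilon z$.

For $u\in\mathcal U^+\cup\mathcal U^-$ with label 1, let $F_u$ be the set of terminal nodes of $R_u$ labelled 0, and put $\xi_u=\xi(F_u)$. Call $u$ *critical* if $\delta_u<\epsilon\xi_u$. We bound the sum of $\xi_u$ over critical nodes.

For a critical $u$, choose a block $B_u\subseteq u$ with $\xi(F_u,B_u)\ge\xi_u/(2J)$. Let $j$ be its level, and let $z$ be the power of two with $z\le\xi(F_u,B_u)<2z$. Since $1\le\xi_u\le n^2$, this $z$ is in the range above. Using (5) and the second inequality in (6), we get

$$\xi_u<4Jz,\qquad\delta_u<4J\epsilon z,\qquad2^j\le12J\bar H.\tag{7}$$

*Bounding $z$.* The branch of $T$ at $u$ is $\lambda'$-optimal and has value $0$ or $\delta_u$. So every marking inside $u$ has $W\le\delta_u$. Also $W(F_u)\ge-\delta_u-\lambda D$.

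Let $B'$ be any interval. A node that is an ancestor both of a member of $F_u|_{B'}$ and of a member of $F_u\setminus F_u|_{B'}$ contains the first or last atom of $B'$. There are at most $2D$ such nodes, so

$$W(F_u)\le W(F_u|_{B'})+W(F_u\setminus F_u|_{B'})+2\lambda D\le W(F_u|_{B'})+\delta_u+2\lambda D.$$

Thus $F_u$ is $\lceil2\delta_u+3\lambda D\rceil$-flat, and this integer is at most $6n^2$. Apply Lemma 3 to $F_u|_{B_u}$. With (6) and (7), it gives

$$z\le C\ell\,2^{-j/2}\big((8J\epsilon z+3\lambda D+2)\sqrt{\bar H}+\sqrt n\big).$$

Now $\epsilon\sqrt{\bar H}\le c_1/\ell^2$ and $\lambda\sqrt{\bar H}\le16\Lambda\sqrt n$. For $c_1$ small enough, the coefficient of $z$ on the right is at most $1/2$. Hence

$$z\le C\ell^2D\sqrt n\,2^{-j/2}.\tag{8}$$

*Counting critical nodes.* Suppose $q$ critical nodes share the pair $(j,z)$, and take any $r$ of them. Modify $T$ by making all $r$ terminal, and then, optionally, attaching $R_u$ at one of them. Each of these $r+1$ trees has value within $4rJ\epsilon z$ of $v_{\lambda'}(T)$, by (7). Their markings show that the $r$ blocks $B_u$ are $(4rJ\epsilon z,z)$-tied. Since $rJ\epsilon\sqrt{\bar H}\le C$, Lemma 4 gives

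$$qz\le rz+Cz2^{j/2}+C\sqrt{\bar H2^j}.$$

Sum over the $O(\ell)$ powers of two $z$ allowed by (8), and over the $O(\ell)$ levels allowed by (7). Multiplying by $4J$, we obtain

$$\sum_{u\text{ critical}}\xi_u\le C\big(\ell^4D\sqrt n+\ell^{5/2}\bar H\big).\tag{9}$$

*Collecting terms.* Define $\xi_u$ and criticality symmetrically for nodes with label 0, so that (9) covers both labels. By (2), $|g_u-\bar g_u|\le\Lambda\xi_u+2\Lambda\sigma s_u$. The terms $2\Lambda\sigma s_u$ sum to $\lambda(s^++s^-)/8$ if $\sigma>1$, and to at most $2\Lambda M\le2\Lambda\bar H$ if $\sigma=1$. For the noncritical nodes, (4) gives

$$\Lambda\sum_{u\text{ noncritical}}\xi_u\le\frac\Lambda\epsilon\sum_u\delta_u\le\frac{2\Lambda\lambda D}\epsilon+\frac{\lambda s^-}4.$$

Insert these bounds and (9) into (3). Since $\lambda'\ge3\lambda/4$, the total coefficient of $s^-$ is nonpositive. By (4), $\lambda s^+\le4\Lambda\lambda D/\epsilon$, and by definition $\lambda/\epsilon\le C\ell^3\sqrt n$. Therefore

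$$n(L(T)-L(S))\le C\big(\ell^5D\sqrt n+\ell^{7/2}\bar H\big).$$

Finally, $\bar H\le C\ell^2\min\{M,n/\lambda^2\}$. $\square$

## B Proof of Theorem 2

Here the sample size is exactly $n$. Let $b$ be a large constant power of two. Let $\sigma$ be a large parameter, fixed in Section B.3, and put $\lambda=\sigma/25$. An *idle split* cuts off a cell of probability zero, and so removes no errors.

### B.1 Two Kinds of Units

A *decoy unit* is a complete binary tree with $b$ terminal cells, each having $\mu_0=(\sigma^2-\sigma)/2$ and $\mu_1=(\sigma^2+\sigma)/2$. A *signal unit* is a single split into a pure class 0 cell with $\mu_0=b\sigma$ and a pure class 1 cell with $\mu_1=2b\sigma$. Either unit has $\mu_0\le\mu_1$ and expected count at most $b\sigma^2$.

For a node $u$, put $Z_u=(N_0-N_1)(u)$ and

$$V_u=\max\{Z_u,0\}+\max_Rv_\lambda(R),$$

where $R$ ranges over branches at $u$. This is the largest penalized saving, relative to the constant label 1, over all branches and labellings. Deleting an observation changes $V_u$ by at most 1, and only if the observation lies in $u$. By the Efron–Stein inequality, $\operatorname{Var}V_u$ is at most the expected count of $u$. The same bound holds for $Z_u$, and for the sum of the $V$'s of two disjoint nodes inside $u$.

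At the root of either unit,

$$b\lambda\le\mathbf EV_u\le b\sigma=25b\lambda.\tag{10}$$

For a signal unit, this follows from $N_0-\lambda\le V_u\le N_0$. For a cell of a decoy unit, $Z/\sigma$ has bounded second moment and tends in law to $\mathcal N(-1,1)$ as $\sigma\to\infty$. The positive part of that law has mean $0.083\ldots$, so $2\lambda\le\mathbf E\max\{Z,0\}\le\sigma$ for large $\sigma$. Making all $b-1$ splits gives the lower bound in (10), and ignoring the penalty gives the upper bound.

### B.2 Binding Units Together

Call a unit *active* in a branch if its root is a node of the branch and the part of the branch below that root has positive value at penalty $\lambda$.

**Lemma 5.** *For a suitable constant $b$, there is an integer constant $C_1$ such that the following holds for all large $\sigma$. Any $N=2^J\ge2$ units of one kind can be joined into a tree with depth at most $C_1\sqrt N$ and at most $C_1N$ splits, so that with probability at least $0.97$:*

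1. *Every branch $R$ at its root has $v_\lambda(R)\le2b\lambda\sqrt N$.*
2. *At least $0.95N$ units are active in the smallest $\lambda$-optimal branch $R^*$ at its root.*

*Proof:* Put $w_j=1.1^{\min\{j,J-j\}}$ and $a_j=b\lambda2^{j/2}w_j$. Then $1.28\le a_j/a_{j-1}\le1.56$ and $a_J=b\lambda\sqrt N$.

A *piece* of height 0 is a unit. A piece of height $j$ consists of a path of $q_j-1$ idle splits, followed by a split into two pieces of height $j-1$. Its expected count $\nu_j$ satisfies

$$\frac{\nu_j}{a_j^2}\le\frac{625}{bw_j^2}.\tag{11}$$

At its root,

$$V_j=\max\{0,\ Z_j,\ V_{j-1}'+V_{j-1}''-\lambda q_j\},$$

where $V'_{j-1}$ and $V''_{j-1}$ belong to the two smaller pieces. Define $q_j$ as the least nonnegative integer for which the right side has mean at most $a_j$.

Assume inductively that $a_{j-1}-\lambda\le\mathbf EV_{j-1}\le25a_{j-1}$, which holds at height 0 by (10). For large $b$ we have $2\mathbf EV_{j-1}>a_j$, so $q_j\ge1$. Any integer $q$ with $\lambda q\ge2\mathbf EV_{j-1}$ makes the mean at most $2\sqrt{\nu_j}\le a_j$. Also, increasing $q$ by one lowers the mean by at most $\lambda$. Hence

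$$1\le q_j\le51a_{j-1}/\lambda,\qquad a_j-\lambda\le\mathbf EV_j\le a_j,$$

which continues the induction. The depth is $\log_2b+\sum_jq_j$, and the number of splits is at most $bN+\sum_j2^{J-j}q_j$. Both sums are bounded by geometric series, which gives $C_1$.

Call a piece of height $j$ *open* if some branch at its root has positive value. This holds whenever $V_j>a_j/2>Z_j$. By Chebyshev's inequality and (11), a piece fails to be open with probability at most $C/(bw_j^2)$, where $C$ does not depend on $b$.

An optimal branch at an open piece of height $j\ge1$ contains its first $q_j$ splits, and continues optimally in both smaller pieces. So a unit is active if it and all pieces above it are open. Since $\sum_jw_j^{-2}\le12$, the expected fraction of inactive units is at most $C/b$, and Markov's inequality gives the second claim for large $b$. The first follows from $\mathbf P\{V_J>2a_J\}\le625/b$. $\square$

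### B.3 The Example

Let $Q$ be a constant power of two exceeding both $72C_1^2$ and $2b$. Let $N$ be the largest power of two not exceeding $c_2\min\{D^2,M\}$, where $c_2$ is a small constant. By the hypothesis of the theorem, we may assume that $N$ exceeds any given constant. Put

$$p=\lceil8b\sqrt N\rceil,\qquad p'=9C_1p.$$

The root has two children. On the *signal side*, a path of $p$ idle splits leads to the tree of Lemma 5 with $N/Q$ signal units. On the *decoy side*, a path of $p'$ idle splits leads to the tree of Lemma 5 with $N$ decoy units. Choose $\sigma$ so that the expected counts sum to $n$:

$$Nb\sigma^2+3(N/Q)b\sigma=n.$$

For small $c_2$, the depth is at most $D$, there are at most $M$ terminal nodes, and $\sigma\asymp\sqrt{n/N}$ is as large as required. Set

$$\rho=\frac{Nb\sigma}{Qn}\ge c\,\frac{\min\{D,\sqrt M\}}{\sqrt n}.$$

By Chebyshev's inequality, the decoy side as a whole has label 1 with probability at least $1-1/(Nb)$. With probability at least $0.9$, this happens and Lemma 5 holds on both sides. Assume this event. In particular, every branch at the root of either inner tree has $v_\lambda\le\lambda p/4$. We repeatedly use the identity $v_{\lambda-\Delta}(R)=v_\lambda(R)+\Delta s(R)$.

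*Every CART tree is poor.* Put $\Delta_1=2\lambda p'/N\le\lambda/2$ and $\lambda_1=\lambda-\Delta_1$. At penalty $\lambda_1$, a signal-side branch that passes through the idle path has value at most

$$\frac{\lambda p}4+\Delta_1C_1\frac NQ-\lambda_1p\le\lambda p\Big(\frac14+\frac{18C_1^2}Q-\frac12\Big)<0.$$

Nonempty branches that stop within the path also have negative value. So for $t\ge\lambda_1$, the classifier $T(t)$ is constant on the signal side, and its excess error is at least $\rho$.

On the decoy side, the idle path followed by $R^*$ has value at least

$$0.95N\Delta_1-\lambda p'=0.9\lambda p'>\lambda_1$$

at penalty $\lambda_1$. This pays for the split at the root. So for $t\le\lambda_1$, the tree $T(t)$ contains the idle path and $R^*$.

The branch in an active decoy unit removes errors, so one of its terminal nodes has $N_0>N_1$. The same is true of every refinement of that branch. Each active decoy unit therefore contains a cell labelled 0, which costs $\sigma/n$. The excess error of $T(t)$ is at least $0.95N\sigma/n\ge\rho$.

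*One size is good.* Put $\Delta_2=2\lambda pQ/N\le\lambda/2$ and $\lambda_2=\lambda-\Delta_2$. On the signal side, the idle path followed by $R^*$ has value at least $0.9\lambda p>0$ at penalty $\lambda_2$. Hence every $\lambda_2$-optimal signal-side branch contains the path and $R^*$.

Let $S_0$ consist of the root split and one such branch, and put $k=|S_0|$. Then $k\le2+p+C_1N/Q\le2C_1N/Q$.

At penalty $\lambda_2$, every nonempty decoy-side branch with at most $k$ splits has negative value. This is clear if it stops within the idle path. Otherwise its value is at most

$$\frac{\lambda p}4+\Delta_2k-\lambda_2p'\le\lambda p\Big(\frac14+4C_1-\frac{9C_1}2\Big)<0.$$

Let $S$ be any size-optimal subtree of size $k$. It splits the root, and $v_{\lambda_2}(S)\ge v_{\lambda_2}(S_0)$. So it leaves the decoy side unsplit and is $\lambda_2$-optimal on the signal side. It therefore agrees with the Bayes classifier on the decoy side and on all active signal units. Each remaining signal unit costs at most $2b\sigma/n$, and thus

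$$L(S)-L^*\le0.05\,\frac NQ\cdot\frac{2b\sigma}n=\frac\rho{10}.\qquad\square$$
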